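\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\begin{document}

\title{A Short Consistency Proof for MDLgap Source Enumeration Using Arithmetic and Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Liu and Buck's consistency theorem for the MDLgap source enumeration criterion. The theorem states that, in the large snapshot limit, MDLgap does not overestimate the number of sources, and that it is exact when the signal eigenvalues are equal. The proof shows that the criterion can only select an index at which the ensemble eigenvalues drop. It uses the recursion for a running mean and two applications of the inequality of arithmetic and geometric means, with no auxiliary function and no differentiation. A separate calculation finds the largest dynamic range of the signal eigenvalues that guarantees consistency at every signal-to-noise ratio. Exact examples illustrate the proof and show that the theorem's assumption on the limiting covariance matrix cannot be dropped.
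\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} linear arrays can resolve more sources than they have sensors, because their measured correlations fill an augmented covariance matrix (ACM) as large as the covariance matrix of a longer uniform line array (ULA) \cite{Pillai,Nested,LiuVaid}. Subspace methods based on the ACM need to know the number of sources. The classical estimate minimizes the minimum description length (MDL) criterion \cite{Rissanen,Wax}, which was derived for a sample covariance matrix (SCM). For ACMs, Liu and Buck \cite{LiuBuck,Focusing} minimize the normalized first difference of MDL, which they call MDLgap. Their main theorem \cite[Sec.~III-D]{LiuBuck} says that MDLgap asymptotically never overestimates, and that it is consistent when the signal eigenvalues are equal.

The proof in \cite{LiuBuck}, the only one we know of, compares the true model order with every other order through closed forms in the signal-to-noise ratio (SNR). A binomial expansion handles the larger orders. For the smaller orders, the difference is written through three values of an auxiliary function, whose concavity is left to the reader and is then converted to subadditivity. Differences of MDL also appear in earlier performance analyses. Wang and Kaveh \cite{WangKaveh} and Haddadi \textit{et al.} \cite{Haddadi} express them through the ratio of an eigenvalue to the mean of the smaller ones, and \cite{Haddadi} does so with the recursion (\ref{rec}) below. Wang and Tao \cite[App.~B]{WangTao} apply the inequality of arithmetic and geometric means (AM--GM) to information criteria. Those works concern the sign of a difference, whereas MDLgap requires comparing the differences with one another.

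We make this comparison between \textit{neighboring} orders. When two consecutive eigenvalues are equal, one of the eigenvalue means in the criterion is a weighted average of its two neighbors, and the weights are exactly the exponents in the comparison. AM--GM then shows that the larger order is preferred. This step is the new part of the proof. The over-estimation step is the same classical inequality as in \cite{LiuBuck}, read as an instance of AM--GM. Section~\ref{SecProof} contains the whole proof. Section~\ref{SecRange} is a supplement that quantifies the limited dynamic range observed in the simulations of \cite{LiuBuck}.

\section{Problem Formulation}

\subsection{Wideband Signal Model}

We use the model of \cite{LiuBuck}. The sensors occupy a finite set $S$ of integer positions, in half wavelengths at the design frequency $f_0$. Let $\eta(k)$ count the pairs $p,p'\in S$ with $p-p'=k$, and suppose $\eta(k)>0$ for $|k|<P$. At frequency $f_m$, $m=1,\dots,M$, the steering vector $\mathbf{w}_m(u)$ has entries $e^{-j\pi (f_m/f_0)pu}$, $p\in S$. There are $D$ sources, $1\le D<P$, with directional cosines $u_i$ that are distinct modulo $2$. The snapshots are
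\begin{equation}
\mathbf{x}_l(f_m)=\sum_{i=1}^D s_{l,i}(f_m)\,\mathbf{w}_m(u_i)+\mathbf{n}_l(f_m),
\end{equation}
for $l=1,\dots,L$. The source amplitudes and the sensor noises are zero-mean and mutually uncorrelated, with variances $\sigma_{i,m}^2$ and $\sigma^2>0$, respectively. Write $\sigma_i^2=M^{-1}\sum_m\sigma_{i,m}^2>0$. In each bin the snapshots are independent and identically distributed or, more generally, stationary and ergodic. They need not be Gaussian.

\subsection{Covariance Matrix Augmentation}

Let $\mathbf{R}_{xx,m}=L^{-1}\sum_l\mathbf{x}_l(f_m)\mathbf{x}_l^H(f_m)$ be the SCM of bin $m$. Periodogram averaging, followed by an inverse transform at $f_0$, gives
\begin{align}
t(u)&=\frac1M\sum_{m=1}^M\mathbf{w}_m^H(u)\,\mathbf{R}_{xx,m}\,\mathbf{w}_m(u),\label{per}\\
\tilde r(k)&=\frac{1}{2\eta(k)}\int_{-1}^1t(u)e^{-j\pi ku}\,du,\quad |k|<P.\label{corr}
\end{align}
The lag redundancy averaged ACM $\mathbf{R}_{\rm LRA}$ is the $P\times P$ Hermitian matrix with $(k,k')$ entry $\tilde r(k-k')$. It is a fixed linear function of the SCMs, so its mean does not depend on $L$.

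The theorem of \cite{LiuBuck} is set in the model where this mean, which is also the large snapshot limit, is the ensemble covariance matrix of a $P$-element ULA \cite[Eq.~(11)]{LiuBuck}:
\begin{equation}
\label{model}
E\{\mathbf{R}_{\rm LRA}\}=\mathbf{R}\triangleq\mathbf{A}\boldsymbol{\Lambda}\mathbf{A}^H+\sigma^2\mathbf{I}.
\end{equation}
Here $[\mathbf{A}]_{k,i}=e^{-j\pi ku_i}$ for $0\le k<P$, and $\boldsymbol{\Lambda}=\operatorname{diag}(\sigma_1^2,\dots,\sigma_D^2)$. We work in the same model. It is exact for narrowband data, $f_m=f_0$, since (\ref{corr}) then averages the SCM entries at lag $k$. For wideband data it is an assumption, to which we return after the proof and in Section~\ref{SecAlias}.

The Vandermonde matrix $\mathbf{A}$ has rank $D$, so the eigenvalues of $\mathbf{R}$ are
\begin{equation}
\label{spec}
\ell_1\ge\dots\ge\ell_D>\ell_{D+1}=\dots=\ell_P=\sigma^2.
\end{equation}

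\subsection{The MDLgap Criterion}

For $0\le q<P$, let $a_q$ be the arithmetic mean of $\ell_{q+1},\dots,\ell_P$. For the candidate orders $q=1,\dots,P-1$, put
\begin{equation}
\label{h}
h(q)=\log\frac{\ell_q\,a_q^{P-q}}{a_{q-1}^{P-q+1}}.
\end{equation}
Let $\hat h(q)$ be the same expression computed from the eigenvalue magnitudes of $\mathbf{R}_{\rm LRA}$, in decreasing order. The criterion is
\begin{equation}
\label{gap}
\text{MDLgap}(q)=\hat h(q)+\Bigl(P-q+\frac12\Bigr)\frac{\log L}{L},
\end{equation}
and the estimate $\hat D$ is any candidate order that minimizes it.

\section{Proposed Consistency Analysis}

\subsection{Consistency Proof of MDLgap}
\label{SecProof}

This section proves the following statement. Parts (i) and (ii) are the theorem of \cite{LiuBuck}.

\smallskip
\textit{Theorem: Under (\ref{model}), with probability 1, $\ell_{\hat D}>\ell_{\hat D+1}$ for all sufficiently large $L$. In particular, for all such $L$,}
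\begin{itemize}
\item[(i)] \textit{$\hat D\le D$, whatever the source powers;}
\item[(ii)] \textit{$\hat D=D$ if $\ell_1=\dots=\ell_D$.}
\end{itemize}
\smallskip

The strong law of large numbers, applied to the SCM entries, gives $\mathbf{R}_{\rm LRA}\to\mathbf{R}$ with probability 1. The ordered eigenvalues of a Hermitian matrix are continuous in its entries \cite{Horn}, and those of $\mathbf{R}$ are positive. Hence $\text{MDLgap}(q)\to h(q)$ for each of the finitely many $q$, and $\hat D$ minimizes $h$ for all large $L$.

It remains to show that an order $q$ with $\ell_q=\ell_{q+1}$ does not minimize $h$. By (\ref{spec}), either $q>D$ or $q<D$. Both cases use AM--GM: the product of $k$ positive numbers, not all equal, is less than the $k$th power of their mean.

\textit{Case 1: Over-estimation.} If $q>D$, then $\ell_q=a_q=a_{q-1}=\sigma^2$, so $h(q)=0$. The numbers $\ell_D,\dots,\ell_P$ are not all equal, and they have product $\ell_Da_D^{P-D}$ and mean $a_{D-1}$. Therefore $h(D)<0=h(q)$.

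\textit{Case 2: Under-estimation.} If $q<D$, put $n=P-q\ge2$. By the definition of the means,
\begin{equation}
\label{rec}
\begin{aligned}
(n+1)\,a_{q-1}&=n\,a_q+\ell_q,\\
(n-1)\,a_{q+1}&=n\,a_q-\ell_{q+1}.
\end{aligned}
\end{equation}
Since $\ell_q=\ell_{q+1}$, the right sides add up to $2na_q$. Thus $n+1$ copies of $a_{q-1}$ together with $n-1$ copies of $a_{q+1}$ have mean $a_q$. They are not all equal, because $\ell_q>\ell_P$ gives $a_{q-1}>a_q$. Therefore
\begin{equation}
\label{step}
h(q+1)-h(q)=\log\frac{a_{q-1}^{\,n+1}\,a_{q+1}^{\,n-1}}{a_q^{\,2n}}<0,
\end{equation}
where the equality is (\ref{h}) with $\ell_{q+1}$ and $\ell_q$ cancelled. $\blacksquare$

\smallskip
The two cases rest on finitely many strict inequalities between continuous functions of the limiting matrix. The conclusions therefore persist when $E\{\mathbf{R}_{\rm LRA}\}$ is only sufficiently close to $\mathbf{R}$. By (\ref{per}) and (\ref{corr}), this mean is continuous in $f_1,\dots,f_M$, and it equals $\mathbf{R}$ when all of them equal $f_0$. For a fixed array, directions and powers, the theorem thus holds without assuming (\ref{model}) on every sufficiently narrow band about $f_0$.

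\subsection{Admissible Dynamic Range}
\label{SecRange}

The same continuity shows that (ii) holds for nearly equal signal eigenvalues. Liu and Buck ask how unequal these may be. This section answers the version of that question in which the condition must not depend on the SNR. Define
\begin{equation}
K=P-D,\qquad s=\ell_D-\sigma^2,\qquad \rho=\frac{\ell_1-\sigma^2}{s}.
\end{equation}

\textit{Proposition: Under (\ref{model}), if}
\begin{equation}
\label{range}
\rho\le\rho_K\triangleq\frac{1+\sqrt{K(K+2)}}{K+1},
\end{equation}
\textit{then with probability 1, $\hat D=D$ for all large $L$. For every $D\ge2$ and $\rho>\rho_K$, there are sources with dynamic range $\rho$ for which, with probability 1, $\hat D<D$ for all large $L$.}

\smallskip
Put $n=P-q$ and $y_q=\ell_q-a_q\ge0$, so that $a_{q-1}=a_q+y_q/(n+1)$. The function
\[
F(\tau)=(n+1)\log\Bigl(a_q+\frac{\tau y_q}{n+1}\Bigr)-\log(a_q+\tau y_q)
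\]
satisfies $F(1)-F(0)=-h(q)$. Integrating $F'$ gives $-h(q)=v_qJ_q$, where $v_q=ny_q^2/(n+1)$ and
\begin{equation}
J_q=\int_0^1\frac{\tau\,d\tau}{[(1-\tau)a_q+\tau a_{q-1}]\,[(1-\tau)a_q+\tau\ell_q]}.
\end{equation}

\textit{Case 1: $\rho\le\rho_K$.} Let $q<D$. Then $a_q>a_D$, $a_{q-1}\ge a_{D-1}$ and $\ell_q\ge\ell_D$, so $J_q<J_D$. The mean $a_q$ includes $n-K$ signal eigenvalues, each at least $\sigma^2+s$. Hence
\begin{equation}
\label{y}
y_q\le s\,(\rho-1+K/n).
\end{equation}
Since $v_D=Ks^2/(K+1)$, it follows that $v_q\le v_D$ whenever $\rho-1\le\phi(1/n)$, where
\[
\phi(x)=\sqrt{\frac{K(1+x)}{K+1}}-Kx.
\]
For $x\ge0$ we have $\phi'(x)<\frac12-K<0$. As $n\ge K+1$,
\[
\phi(1/n)\ge\phi\bigl(1/(K+1)\bigr)=\rho_K-1\ge\rho-1.
\]
Thus $h(D)<h(q)$ for every $q<D$, and part (i) of the theorem excludes $q>D$.

\textit{Case 2: $\rho>\rho_K$.} Take $u_i=-1+2i/P$. The columns of $\mathbf{A}$ are then orthogonal, and the signal eigenvalues are $\sigma^2+P\sigma_i^2$. Choose the powers so that $\ell_1=\dots=\ell_{D-1}=\sigma^2+\rho s$ and $\ell_D=\sigma^2+s$. Equality holds in (\ref{y}) at $q=D-1$, so $v_{D-1}/v_D$ exceeds $1$ and does not depend on $s$. As $s\to0$, both $J_{D-1}$ and $J_D$ tend to $1/(2\sigma^4)$. Hence $h(D-1)<h(D)$ for small $s$. With part (i), this gives $\hat D<D$ for all large $L$. $\blacksquare$

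\smallskip
The threshold is set by the low SNR limit. At a particular SNR, a larger dynamic range may be admissible.

\section{Numerical Examples}

The examples are exact evaluations of the large snapshot limit. They use $\sigma^2=1$ and the minimum redundancy array $S=\{0,1,3\}$, for which $P=4$, $\eta(0)=3$ and $\eta(1)=\eta(2)=\eta(3)=1$.

\subsection{Enumerating two narrowband sources}

For the eigenvalues $(4,4,1,1)$, the means are $(a_0,\dots,a_3)=(5/2,2,1,1)$. Four copies of $5/2$ and two copies of $1$ have mean $2$, and (\ref{step}) at $q=1$ is the inequality $(5/2)^4<2^6$. The values of $e^{h(q)}$ at $q=1,2,3$ are $512/625$, $1/2$ and $1$, so the limiting estimate is $2$.

For the eigenvalues $(10,4,1,1)$, we have $\rho=3>\rho_2\approx1.28$. The three values become $5/16$, $1/2$ and $1$. The criterion selects the first drop in the spectrum and misses the weaker source.

\subsection{Enumerating one source in two distant bins}
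\label{SecAlias}

This example shows why the theorem needs (\ref{model}) or an approximation to it. Take one broadside source with power $9$ in each of the bins $f_1=f_0$ and $f_2=2f_0$. With only the first bin, the mean of $(\tilde r(0),\dots,\tilde r(3))$ would be $(10,9,9,9)$. The second bin moves lag $k$ to lag $2k$, and alone it would give $(10,0,9,0)$. The limiting ACM is therefore circulant with first row $(10,9/2,9,9/2)$, and its eigenvalues are $(28,10,1,1)$. The values of $e^{h(q)}$ are $0.1792$, $0.15625$ and $1$, so the limiting estimate is $2$ although $D=1$. Here (\ref{model}) fails, and the criterion counts a grating lobe as a source.

\section{Conclusion}

This paper reduces Liu and Buck's consistency theorem for MDLgap to two applications of AM--GM. For any source powers, the limiting criterion can be minimized only where the ensemble eigenvalues drop, and both parts of the theorem follow from that fact. The bound (\ref{range}) is the exact dynamic range that guarantees consistency at all SNRs. We have not determined how wide a band periodogram averaging can tolerate before its departure from (\ref{model}) changes the estimate.

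\end{document}
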